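# A Short Proof of the Filter Pruning Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main compression theorem of Liebenwein, Baykal, Lang, Feldman and Rus. The theorem says that sampling filters by empirical sensitivity preserves every output of a ReLU network up to a factor $1\pm\varepsilon$. The existing argument proves a guarantee for one layer with nonnegative weights, extends it to signed weights, and then imports an error propagation analysis. We replace these stages by one exponential moment bound for the whole network, which rests on the inequality $e^y\le 1+y+y^2$ for $|y|\le1$. The sampling scheme, the assumptions and the size of the data batch are unchanged. As a by-product, the factor $L^2$ in the bound on the number of filters improves to $L$, where $L$ is the depth.

## 1 Introduction

Filter pruning makes a trained network cheaper to store and evaluate by deleting entire neurons or convolutional filters. Guarantees for it are hard to obtain because deleting a filter perturbs the input of every later layer, and those layers are being pruned too.

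Liebenwein et al. (2020, Theorem 3) give such a guarantee for an importance sampling scheme. They bound the mean, range and variance of the estimator for one neuron and apply Bernstein's inequality to obtain a single-layer theorem for nonnegative weights. For the passage to deep networks with signed weights they rely on Baykal et al. (2019a), who approximate positive and negative parts separately and track an error tolerance through the layers. Appendix A discusses this and other earlier work.

In this paper we prove the end-to-end guarantee directly. A relative error below $1$ cannot change a sign. Hence, until the first inaccurate layer, the pruned and original networks have the same active neurons, and errors pass through the ReLUs *linearly*. Any linear function of the error can therefore be backpropagated by one layer, leaving behind only a centered sum of independent samples. Each such step increases its exponential moment by a small factor, and Markov's inequality then shows that a first inaccurate layer is unlikely to exist.

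## 2 Sampling-based Filter Pruning

This section recalls the setting of Liebenwein et al. (2020) and states the theorem. Following their analysis, we work with fully-connected ReLU layers, where a filter is a neuron. Appendix D covers convolutions.

### 2.1 Preliminaries

The network has $L$ layers to be pruned, followed by an output layer. On input $x$ it computes
$$
a^0=x,\qquad z^\ell=W^\ell a^{\ell-1},\qquad a^\ell=\max\{z^\ell,0\},\qquad f_\theta(x)=z^{L+1}.
$$
The weights $w^\ell_{ij}$ may have any sign. Layer $\ell$ has $\eta^\ell$ neurons, and $\eta=\sum_{\ell=1}^{L+1}\eta^\ell$. Inputs are drawn from a distribution $\mathcal D$. We write $\hat z\in(1\pm\varepsilon)z$ if $|\hat z_i-z_i|\le\varepsilon|z_i|$ for all $i$.

Fix $\varepsilon,\delta\in(0,1)$. Cancellation within the layers is measured by constants $\Delta^\ell\ge1$ such that, with probability at least $1-\delta/4$ over $x\sim\mathcal D$,
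$$
\sum_j\big|w^{\ell+1}_{ij}a^\ell_j\big|\le\Delta^\ell\,\big|z^{\ell+1}_i\big|\qquad\text{for all }\ell\in[L],\ i\in[\eta^{\ell+1}].\tag{1}
$$
These are the constants of Liebenwein et al. (2020, Appendix C), with their unspecified high probability set to $1-\delta/4$. Let $\Delta^{\ell\to}=\prod_{k=\ell}^L\Delta^k$, the empty product being $1$.

### 2.2 Empirical Sensitivity

Let $g^{\ell+1}_{ij}(x)$ be the term $w^{\ell+1}_{ij}a^\ell_j$ divided by the sum of all terms $w^{\ell+1}_{ik}a^\ell_k$ of the same sign, or $0$ if the term vanishes. For a batch $\mathcal S$ of inputs, define
$$
g^\ell_j(x)=\max_i g^{\ell+1}_{ij}(x),\qquad s^\ell_j=\max_{x'\in\mathcal S}g^\ell_j(x'),\qquad S^\ell=\sum_j s^\ell_j .
$$
By definition,
$$
\big|w^{\ell+1}_{ij}a^\ell_j\big|\le g^\ell_j(x)\sum_k\big|w^{\ell+1}_{ik}a^\ell_k\big|.\tag{2}
$$
The ratios belonging to one sign sum to $1$, so either $S^\ell\ge1$ or $S^\ell=0$. We use the distributional assumption of the original theorem.

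**Assumption 1.** There are universal constants $K,K'>0$ with the following property. For every $\ell\in[L]$ and $j\in[\eta^\ell]$, if $M^\ell_j$ is the essential supremum of $g^\ell_j(x)$ for $x\sim\mathcal D$, then
$$
\mathbb P\big(g^\ell_j(x)\le M^\ell_j/K\big)\le e^{-1/K'}.
$$

The assumption forces $K>1$.

### 2.3 Sampling-based Pruning

**Algorithm 1** (Liebenwein et al., 2020, Algorithm 2, with the number of draws $m^\ell$ as a parameter). Given $\mathcal S$, do the following independently for each $\ell\in[L]$.

1. Set $p^\ell_j=s^\ell_j/S^\ell$ and draw $c(1),\dots,c(m^\ell)$ independently from $p^\ell$. If $S^\ell=0$, draw nothing.
2. Starting from $\hat W^{\ell+1}=0$, add $W^{\ell+1}_{:c(k)}/(m^\ell p^\ell_{c(k)})$ to column $c(k)$ for each draw $k$.

Finally, delete from layers $1,\dots,L$ all filters that were never drawn. Call the result $\hat\theta$.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$, suppose that Assumption 1 holds, and let $\mathcal S$ consist of $\lceil K'\log(4\eta/\delta)\rceil$ i.i.d. points from $\mathcal D$. Run Algorithm 1 with any integers $m^\ell$, determined by $\mathcal S$, such that*
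$$
m^\ell\ \ge\ \frac{16\,K\,L\,(\Delta^{\ell\to})^2\,S^\ell\log(4\eta/\delta)}{\varepsilon^2}.\tag{3}
$$
*Then, for an independent $x\sim\mathcal D$,*
$$
\mathbb P_{\hat\theta,x}\big(f_{\hat\theta}(x)\in(1\pm\varepsilon)f_\theta(x)\big)\ge1-\delta .
$$
*For the smallest such integers, the number of filters left in layers $1,\dots,L$ is*
$$
\mathcal O\left(\sum_{\ell=1}^L\frac{L\,(\Delta^{\ell\to})^2\,S^\ell\log(\eta/\delta)}{\varepsilon^2}\right).
$$

The proof is in Appendices B and C.

Theorem 3 of Liebenwein et al. (2020) is this guarantee with $L^2$ in place of $L$ in the size bound. Their statement leaves the per-layer parameters implicit. Called with parameters $(\varepsilon_\ell,\delta_\ell)$, their algorithm makes
$$
\big\lceil(6+2\varepsilon_\ell)\,K S^\ell\log(2\eta^{\ell+1}/\delta_\ell)/\varepsilon_\ell^2\big\rceil
$$
draws. Their size bound results from taking $\varepsilon_\ell=\varepsilon/(2L\Delta^{\ell\to})$, as in Baykal et al. (2019a), and $\delta_\ell=\delta\eta^{\ell+1}/(2\eta)$. This choice satisfies (3), so Theorem 1 also applies to that exact procedure. If the output layer is counted among the $L$ layers, apply Theorem 1 with $L-1$.

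## 3 Dependence on Depth

The factor $L$ in (3) cannot be removed. The following example shows this and is not used in the proof of Theorem 1.

Let every weight matrix be the $2\times2$ identity and let $x=(1,1)$ almost surely. Then $S^\ell=2$ and $\Delta^\ell=1$, and Assumption 1 holds with $K=2$ and $K'=1$. The first output of the pruned network is $Z=\prod_\ell(1+\xi_\ell)$, where the $\xi_\ell$ are independent and $\xi_\ell$ is the average of $m^\ell$ independent random signs.

Since $\xi_\ell$ is symmetric and $\frac12(\sqrt{1+y}+\sqrt{1-y})\le1-y^2/8$ on $[-1,1]$,
$$
\mathbb E\sqrt Z\le\exp\Big(-\sum_\ell\frac1{8m^\ell}\Big).
$$
The guarantee with $\varepsilon=\delta=1/2$ requires $\mathbb E\sqrt Z\ge2^{-3/2}$. Thus $\sum_\ell1/m^\ell\le9$, and the Cauchy–Schwarz inequality gives $\sum_\ell m^\ell\ge L^2/9$. Theorem 1 uses $\mathcal O(L^2\log(2L))$ draws here. This lower bound concerns the number of draws, not the number of distinct filters.

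## 4 Conclusion

The filter pruning theorem follows from one lemma and Markov's inequality. The proof needs no single-layer theorem, no reduction to nonnegative weights, no sensitivity estimate for perturbed activations and no schedule of error tolerances. It also saves a factor of $L$, because it adds the variances contributed by the layers where the earlier argument adds their worst-case errors.

## A Related Work

**Sensitivity-based pruning.** The closest works are Liebenwein et al. (2020), to whom the algorithm and the theorem are due, and Baykal et al. (2019a). The latter introduced empirical sensitivity, the cancellation constants and the form of Assumption 1, in the setting of weight pruning. The observation that a batch maximum controls a fresh input, which we prove again at the start of Appendix C, is also theirs. Bounding a second moment by the range times the first absolute moment is standard in sensitivity sampling and appears in both papers.

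**Other pruning guarantees.** Baykal et al. (2019b) propagate errors using layer condition numbers and obtain a guarantee in norm. Mussay et al. (2020) and Tukan et al. (2022) construct data-independent coresets, and El Halabi et al. (2022) select neurons greedily. These results concern other algorithms and error measures. We know of no proof of the entry-wise theorem other than the one described in Section 1.

**Linearization and martingales.** Arora et al. (2018) pass compression noise through the Jacobians of the network and control changes of activation pattern by an interlayer smoothness assumption. In our setting, the accuracy being proved makes the linearization exact.

Our lemma uses the classical exponential moment method for stopped martingales (Freedman, 1975). Kyng et al. (2017) treat repeated sampling as one martingale to avoid adding up the errors of separate rounds of graph sparsification. Kathuria et al. (2020) apply martingales to products of random matrices. Our contribution is to combine this method with sign preservation and backpropagation. No result from these papers is used below.

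## B Analytical Details

Call the pair $(\mathcal S,x)$ *regular* if $x$ satisfies (1) and $g^\ell_j(x)<Ks^\ell_j$ for all $\ell$ and $j$. For a regular pair, every $p^\ell_j$ is positive. In this section a regular pair is fixed, so only the draws are random.

A filter that was never drawn has a zero outgoing column, so deleting it does not change the output. We therefore leave all filters in place and write
$$
\hat z^1=z^1,\qquad \hat a^\ell=\max\{\hat z^\ell,0\},\qquad \hat z^{\ell+1}=\hat W^{\ell+1}\hat a^\ell .
$$
Let $\mathcal E_\ell$ be the event that $\hat z^k\in(1\pm\varepsilon)z^k$ for all $1\le k\le\ell$. The events $\mathcal E_0$ and $\mathcal E_1$ always hold. On $\mathcal E_\ell$, the entries of $\hat z^\ell$ and $z^\ell$ have the same signs, so
$$
0\le\hat a^\ell_j\le2a^\ell_j\qquad\text{and}\qquad\hat a^\ell_j-a^\ell_j=\mathbf 1\{z^\ell_j>0\}\,(\hat z^\ell_j-z^\ell_j).\tag{4}
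$$

Put $t=\log(4\eta/\delta)$ and $R_\ell=2t\Delta^{\ell\to}/\varepsilon$. Since $R_\ell\ge t$, condition (3) gives
$$
m^\ell\ \ge\ 4KS^\ell R_\ell^2\,L/t\ \ge\ 2KS^\ell R_\ell .\tag{5}
$$

**Lemma 2.** *For every $\ell\in[L+1]$ and every fixed vector $v$ with $\sum_i|v_iz^\ell_i|\le R_\ell$,*
$$
\mathbb E\Big[\mathbf 1_{\mathcal E_{\ell-1}}\,e^{\langle v,\ \hat z^\ell-z^\ell\rangle}\Big]\le e^{(\ell-1)t/L}.
$$

*Proof.* The case $\ell=1$ holds because $\hat z^1=z^1$. Assume the claim for some $\ell\le L$, and let $v$ satisfy $\sum_i|v_iz^{\ell+1}_i|\le R_{\ell+1}$. We drop the index $\ell$ from $a,\hat a,s,S,p,m$ and $R$.

Set $u=(W^{\ell+1})^\top v$. By (1),
$$
\sum_i|v_i|\sum_k|w^{\ell+1}_{ik}a_k|\le\Delta^\ell R_{\ell+1}=R.
$$
Together with (2) and regularity, this yields
$$
\sum_j|u_j|a_j\le R\qquad\text{and}\qquad|u_j|a_j\le Ks_jR\quad\text{for all }j.\tag{6}
$$

Condition on the draws in layers $1,\dots,\ell-1$. They determine $\hat a$ and whether $\mathcal E_\ell$ holds. Suppose that it does. In terms of the draws in layer $\ell$,
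$$
\langle v,\hat z^{\ell+1}\rangle=\sum_{k=1}^mY_k,\qquad Y_k=\frac{u_{c(k)}\hat a_{c(k)}}{m\,p_{c(k)}},
$$
where the $Y_k$ are i.i.d. with mean $\langle u,\hat a\rangle/m$. By (4), (6) and (5),
$$
|Y_k|\le\frac{2KSR}{m}\le1,\qquad\mathbb E|Y_k|\le\frac{2R}{m},\qquad\text{and hence}\qquad\mathbb EY_k^2\le\frac{4KSR^2}{m^2}\le\frac{t}{mL}.
$$
The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{Y_k}\le\exp(\mathbb EY_k+\mathbb EY_k^2)$. So the conditional expectation of $e^{\langle v,\hat z^{\ell+1}\rangle}$ is at most $e^{\langle u,\hat a\rangle+t/L}$. Since $\langle v,z^{\ell+1}\rangle=\langle u,a\rangle$, averaging over the earlier draws gives
$$
\mathbb E\Big[\mathbf 1_{\mathcal E_\ell}\,e^{\langle v,\ \hat z^{\ell+1}-z^{\ell+1}\rangle}\Big]\le e^{t/L}\ \mathbb E\Big[\mathbf 1_{\mathcal E_\ell}\,e^{\langle u,\ \hat a-a\rangle}\Big].
$$

Define $v'_j=u_j\mathbf 1\{z^\ell_j>0\}$. This vector does not depend on the draws, and $\sum_j|v'_jz^\ell_j|=\sum_j|u_j|a_j\le R$ by (6). On $\mathcal E_\ell$ we have $\langle u,\hat a-a\rangle=\langle v',\hat z^\ell-z^\ell\rangle$ by (4). As $\mathcal E_\ell\subseteq\mathcal E_{\ell-1}$, the induction hypothesis bounds the last expectation by $e^{(\ell-1)t/L}$. $\square$

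## C Main Compression Theorem

*Proof of Theorem 1.* The points of $\mathcal S$ are independent, so Assumption 1 gives
$$
\mathbb P\big(s^\ell_j\le M^\ell_j/K\big)\le e^{-|\mathcal S|/K'}\le\frac{\delta}{4\eta}.
$$
Also, $g^\ell_j(x)\le M^\ell_j$ almost surely, and (1) fails with probability at most $\delta/4$. By a union bound, $(\mathcal S,x)$ is regular with probability at least $1-\delta/2$. Fix a regular pair.

If $\mathcal E_{L+1}$ fails, consider the first inaccurate layer $\ell\ge2$. Then $\mathcal E_{\ell-1}$ holds and $|\hat z^\ell_i-z^\ell_i|>\varepsilon|z^\ell_i|$ for some $i$. This is impossible when $z^\ell_i=0$: in that case (1) forces every $w^\ell_{ij}a^{\ell-1}_j$ to vanish, and (4) gives $\hat z^\ell_i=0$.

When $z^\ell_i\ne0$, apply Lemma 2 to the two vectors whose only nonzero entry is $v_i=\pm2t/(\varepsilon|z^\ell_i|)$. Markov's inequality gives
$$
\mathbb P\Big(\mathcal E_{\ell-1}\text{ and }|\hat z^\ell_i-z^\ell_i|>\varepsilon|z^\ell_i|\Big)\le2e^{-2t}e^{t}=\frac{\delta}{2\eta}.
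$$
Summing over at most $\eta$ neurons shows that $\mathcal E_{L+1}$ fails with probability at most $\delta/2$ for each regular pair. The total failure probability is therefore at most $\delta$.

Finally, layer $\ell$ keeps at most $m^\ell$ filters. The right side of (3) is either $0$ or at least $1$, so rounding it up at most doubles it. Since $K$ is a universal constant and $\eta\ge2$, summing over $\ell$ gives the size bound. $\square$

## D Extension to CNNs

Write each convolution as a matrix acting on the scalar entries of the feature maps, and let $U_j$ be the set of entries of feature map $j$. Drawing filter $j$ now adds all the columns indexed by $U_j$, each scaled by $1/(m^\ell p^\ell_j)$. The sum in (1) runs over scalar entries, and $\eta$ counts scalar entries.

With $y_\pm=\max\{\pm y,0\}$ and $0/0=0$, the share of filter $j$ in entry $i$ of the next layer is
$$
g^{\ell+1}_{ij}(x)=\max_{\pm}\ \frac{\sum_{q\in U_j}(w^{\ell+1}_{iq}a^\ell_q)_\pm}{\sum_q(w^{\ell+1}_{iq}a^\ell_q)_\pm}.
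$$
When each $U_j$ is a singleton, this is the definition in Section 2.2. For nonnegative weights it gives the patch-wise sensitivity of Liebenwein et al. (2020, Appendix D), since $i$ ranges over both output channels and patches. For signed weights it spells out their convention of treating the two signs separately.

Adding the positive and negative parts gives the analogue of (2):
$$
\sum_{q\in U_j}\big|w^{\ell+1}_{iq}a^\ell_q\big|\le g^\ell_j(x)\sum_q\big|w^{\ell+1}_{iq}a^\ell_q\big|.
$$
In the proof of Lemma 2, the bounds (6) and the definition of $Y_k$ become
$$
\sum_q|u_q|a_q\le R,\qquad\sum_{q\in U_j}|u_q|a_q\le Ks_jR,\qquad Y_k=\frac{1}{m\,p_{c(k)}}\sum_{q\in U_{c(k)}}u_q\hat a_q .
$$
The mean of $Y_k$ and the bounds on $|Y_k|$ and $\mathbb E|Y_k|$ are the same as before. The remaining steps, including Appendix C, are unchanged. Thus Theorem 1 holds for CNNs.

It is necessary for $\eta$ to count spatial positions. Consider a $1\times1$ convolution that sums $n$ channels, applied to a fixed input whose positions carry all the vectors in $\{1,2\}^n$. Here $S<2$ and $\Delta=1$. If at most $n/2$ channels are kept, there are two positions that agree on all kept channels but have true outputs $n$ and at least $3n/2$. No reweighting then achieves $\varepsilon<1/5$.
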